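# Encoding the Accepted Beliefs of Markov Logic Networks in Possibilistic Logic with Asymptotically Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic logic can reproduce maximum a posteriori inference in a Markov logic network (MLN), but in general it cannot reproduce the conclusions that the MLN makes highly probable. We determine how close it can come. Suppose that conclusions with conditional probability at least $t$ should be derived and those with conditional probability at most $s$ should not, where $0<s<t<1$ and $s+t>1$. For every ground MLN, we construct a random possibilistic logic theory that errs on each query with probability at most

$$\frac{\ln\frac{t}{1-s}}{\ln\frac{st}{(1-s)(1-t)}}.$$

For fixed $s$ and $t$ and a worst-case distribution of queries, no theory of any size improves on this bound by more than $O(1/H)$, where $H$ is the collision entropy of the MLN. The bound is attained up to $\delta$ by a theory that can be built in time polynomial in the size of the MLN, its total weight and $1/\delta$. We also characterize all randomized transformations from finite probability spaces to rankings that commute, in distribution, with conditioning and with merging worlds.

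## 1 INTRODUCTION

Markov logic [23] and possibilistic logic [5] both attach weights to classical formulas. A Markov logic network (MLN) defines a probability distribution on possible worlds. A possibilistic logic theory defines a ranking of these worlds. Given evidence, it yields a consistent and deductively closed set of conclusions, which can be queried with a SAT solver and is revised according to the AGM postulates [1].

Kuželka, Davis and Schockaert [15] showed that every ground MLN can be translated into a possibilistic logic theory, in general of exponential size, with the same maximum a posteriori (MAP) consequences. They also raised the question whether such a theory could capture the *accepted beliefs* of the MLN, i.e. the conclusions that are more probable than not. As they noted, the results of [4] rule this out except for big-stepped distributions. The following example shows both the difference and the obstacle.

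**Example 1.** Consider 100 machines and the MLN with the single formula $1:\textit{works}(X)$. MAP inference concludes that all machines work, although this has probability below $10^{-13}$.

No other ranking is entirely right either. Given that the first $i-1$ machines work, machine $i$ is broken with probability about $0.27$, so we should not conclude that it is broken. If a ranking avoids all 100 of these conclusions, then by induction on $i$ the world in which all machines work is among its most plausible worlds. It then misses the almost certain conclusion that some machine is broken.

Impossibility results of this kind [4, 20] show that some query must be answered wrongly. They do not say how often errors must occur, or how large a good theory must be. In this paper, we answer both questions. The answers involve the family of functions

$$f_L(p)=-\frac1L\ln\big(1-(1-e^{-L})\,p\big),\qquad 0<L<\infty, \tag{1}$$

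completed by $f_0(p)=p$, by $f_\infty(p)=0$ for $p<1$, and by $f_\infty(1)=1$.

We first construct, for any ground MLN, a random theory that derives a conclusion of conditional probability $p$ with probability exactly $f_L(p)$, whatever the evidence. Up to an error $\delta$, such a theory can be built in time polynomial in the size of the MLN, its total weight and $1/\delta$, without performing any inference (Theorem 1).

Our main result is a converse. On suitable random queries, *every* ranking behaves like a mixture of the functions $f_L$, up to a term that vanishes as the collision entropy of the MLN grows. This determines the optimal worst-case trade-off between missed and unwarranted conclusions, which in the limit is the same for all MLNs (Theorem 2).

Finally, we characterize the randomized transformations from probability distributions to rankings that commute, in distribution, with conditioning and with merging worlds (Theorem 3). Their acceptance probabilities are exactly the mixtures of the functions $f_L$.

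Section 2 gives the background. Sections 3, 4 and 5 prove the three theorems. Section 6 contains examples, and Section 7 discusses earlier work.

## 2 BACKGROUND

### 2.1 MARKOV LOGIC

A ground MLN $\mathcal M$ over $n$ atoms consists of hard rules and soft formulas $(F_1,w_1),\dots,(F_m,w_m)$. By negating or dropping formulas, we may assume that all $w_i$ are positive. The *total weight* is $W=\sum_i w_i$. Let $\Omega\ne\emptyset$ be the set of worlds satisfying the hard rules, and let $c(\omega)$ be the sum of the weights of the soft formulas violated by $\omega$. The MLN defines the distribution $P(\omega)\propto e^{-c(\omega)}$ on $\Omega$. For a fixed first-order MLN, both $W$ and the size of the grounding are polynomial in the number of constants.

The *collision entropy* of $\mathcal M$ is

$$H=-\ln\sum_{\omega\in\Omega}P(\omega)^2 .$$

It satisfies $e^H\le|\Omega|\le 2^n$ and $H\ge-\ln\max_\omega P(\omega)$. For instance, suppose there are no hard rules and each atom occurs in formulas of total weight at most $w$. Then the chain rule gives $P(\omega)\le(1+e^{-w})^{-n}$, so $H\ge n\ln(1+e^{-w})$.

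### 2.2 POSSIBILISTIC LOGIC

A possibilistic logic theory $\Theta$ is a finite set of pairs $(\alpha,\lambda)$, with $\alpha$ a propositional formula and $\lambda\in(0,1]$. Its least specific model is

$$\pi(\omega)=1-\max\{\lambda : (\alpha,\lambda)\in\Theta,\ \omega\not\models\alpha\},$$

where $\max\emptyset=0$. We call a theory over the atoms of $\mathcal M$ an *encoding* of $\mathcal M$ if $\pi$ is positive exactly on $\Omega$.

A *query* is a pair $(E,\alpha)$ of formulas with $P(E)>0$. For an encoding, the usual inconsistency-tolerant inference $(\Theta,E)\vdash_{poss}\alpha$ holds iff $\alpha$ is true in all models of $E$ that maximize $\pi$. We then say that $\Theta$ *accepts* the query.

Acceptance depends only on the *ranking* (total preorder) that $\pi$ induces on $\Omega$. We write $\omega\prec\omega'$ if $\omega$ is strictly more plausible than $\omega'$. For sets, $A\prec B$ means that some element of $A$ is strictly more plausible than every element of $B$. Thus $(E,\alpha)$ is accepted iff $[E\wedge\alpha]\prec[E\wedge\neg\alpha]$, where $[F]$ is the set of models of $F$ in $\Omega$.

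Conversely, let $\kappa$ map $\Omega$ into a set of numbers $k_1<\dots<k_\ell$. Let $\Theta(\kappa)$ consist of the hard rules with weight 1 and the pairs $(B_j,j/\ell)$ for $1\le j<\ell$, where $[B_j]=\{\omega:\kappa(\omega)\le k_j\}$. This is an encoding in which $\omega\prec\omega'$ iff $\kappa(\omega)<\kappa(\omega')$.

### 2.3 ACCEPTED BELIEFS

Fix $0<s<t<1$. A query is *negative* if $P(\alpha\mid E)\le s$ and *positive* if $P(\alpha\mid E)\ge t$. An encoding *errs* if it accepts a negative query or fails to accept a positive one. We define

$$\textit{err}_{s,t}(\mathcal M)=\max_{\mathcal D}\ \min_\Theta\ \Pr_{(E,\alpha)\sim\mathcal D}[\Theta\text{ errs on }(E,\alpha)],$$

where $\mathcal D$ ranges over distributions on queries. The encoding may have any size and may be tailored to $\mathcal D$.

Up to equivalence, there are finitely many queries and rankings. By the minimax theorem, $\textit{err}_{s,t}(\mathcal M)$ is therefore also the least number $\varepsilon$ for which some random encoding errs on each query with probability at most $\varepsilon$. Random encodings are always drawn independently of the query.

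## 3 ENCODING ACCEPTED BELIEFS

Our basic construction has two steps. We first perturb the cost of each world, so that the best score in a set of worlds reflects the total probability of that set. We then round the scores, so that the theory suspends judgement when the scores of a conclusion and its negation are close.

**Transformation 1.** Let $0\le L<\infty$. Draw independent exponential variables $\xi_\omega$ of rate 1, and an independent $U$ uniformly from $[0,1)$. Set

$$\sigma(\omega)=c(\omega)+\ln\xi_\omega,\qquad \kappa(\omega)=\lfloor\sigma(\omega)/L+U\rfloor,$$

with $\kappa=\sigma$ if $L=0$. Return $\Theta(\kappa)$.

We write $x^+=\max(x,0)$.

**Lemma 1.** *Let $0<p<1$, let $X$ and $Y$ be independent exponential variables with rates in the ratio $p:(1-p)$, and let $\Delta=\ln Y-\ln X$. Then $\Pr[\Delta>0]=p$, $\mathbb E\,\Delta^+=-\ln(1-p)$, and*

$$\mathbb E\min(L,\Delta^+)=L\,f_L(p)\qquad(0<L<\infty).$$

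*Moreover, $f_L(p)\le p$ and $|f_L(p)-f_{L'}(p)|\le|L-L'|/8$ for finite $L,L'\geq 0$.*

*Proof.* We have $\Pr[\Delta>z]=g(z)$, where $g(z)=p/(p+(1-p)e^z)$, and

$$\int_0^Lg(z)\,dz=-\ln(1-p+pe^{-L}).$$

This gives the three identities. It also gives $f_L(p)=\int_0^1g(Lu)\,du$. The inequalities follow because $g$ is decreasing, $g(0)=p$ and $|g'|\le1/4$. ∎

**Proposition 1.** *The theory returned by Transformation 1 accepts each query $(E,\alpha)$ with probability $f_L(P(\alpha\mid E))$.*

*Proof.* Let $p=P(\alpha\mid E)$. The cases $p=0$ and $p=1$ are immediate. The variable $e^{\sigma(\omega)}$ is exponential with rate $e^{-c(\omega)}$. Its minima $X$ over $[E\wedge\alpha]$ and $Y$ over $[E\wedge\neg\alpha]$ are therefore as in Lemma 1. For $L=0$, the query is accepted iff $\Delta>0$. For $L>0$ and fixed scores, it is accepted with probability $\min(1,\Delta^+/L)$ over $U$. Now apply Lemma 1. ∎

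### 3.1 COMPACT THEORIES

Transformation 1 draws a random number for each world, so its output can be exponentially large. We now remove this drawback.

**Theorem 1.** *There is a randomized algorithm which takes a ground MLN $\mathcal M$ with rational weights and rationals $L\ge0$ and $\delta\in(0,1)$, and returns an encoding $\Theta$ of $\mathcal M$ such that, for every query,*

$$\Big|\Pr[(\Theta,E)\vdash_{poss}\alpha]-f_L(P(\alpha\mid E))\Big|\le\delta. \tag{2}$$

*Its running time is polynomial in the size of the input, $W$ and $1/\delta$.*

The encoding uses no auxiliary atoms, and the evidence may be arbitrarily long or improbable. The idea is to obtain the perturbations from a hash function.

For $b=2\cdot3^i\ge n$, we identify worlds with distinct elements of the field $\mathbb F_2[x]/(x^b+x^{b/2}+1)$, and field elements with $b$-bit integers. A *$(b,r)$-hash* is a uniformly random polynomial $h$ of degree less than $r$ over this field. Its values are uniform and $r$-wise independent.

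**Transformation 2.** Given $L>0$ and $\delta$, let

$$K=\lceil4(m+1)/\delta\rceil,\qquad \eta=L/K,\qquad J=\big\lceil(n+4+\lceil\log_2(1/\delta)\rceil)/\eta\big\rceil,$$

$$\ell=\lceil(2J+W/\eta)/K\rceil+2,\qquad r=6\lceil\log_2(16\ell/\delta)\rceil.$$

Let $b$ be the least number of the form $2\cdot3^i$ with $2^b\ge J2^{n+4}/\delta$.

- Compute the $2J$ thresholds of a non-decreasing map $Q:\{0,\dots,2^b-1\}\to\{-J,\dots,J\}$ such that, for uniform $y$ and $-J\le j<J$, the probability of $Q(y)\le j$ is within $2^{-b}$ of $1-\exp(-e^{(j+1)\eta})$.
- Draw a $(b,r)$-hash $h$ and an independent uniform $U\in\{0,\dots,K-1\}$, and set
$$S(\omega)=Q(h(\omega))+\sum_{i:\ \omega\not\models F_i}\lfloor w_i/\eta\rfloor,\qquad \kappa(\omega)=\lfloor(S(\omega)+U)/K\rfloor .$$
- Return $\Theta(\kappa)$, taking as the range of $\kappa$ the $\ell$ consecutive integers starting at $\lfloor-J/K\rfloor$.

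The proof of Theorem 1 needs two lemmas. The first rests on the inclusion–exclusion argument of Even et al. [7].

**Lemma 2.** *Let $(h(\omega))_{\omega\in\Omega}$ be $r$-wise independent, and let $u(\omega),v(\omega)\in\{1,\dots,\ell,\infty\}$ be determined by $\omega$ and $h(\omega)$. Then $\Pr[\min u<\min v]$ changes by at most $8\ell e^{-r/6}$ when the $h(\omega)$ are replaced by independent variables with the same marginals.*

*Proof.* Consider events $A_\omega$, each determined by $h(\omega)$, whose probabilities sum to $a$. We claim that the probability that none occurs changes by at most $4e^{-r/6}$.

The inclusion–exclusion sums truncated at orders $r-1$ and $r$ enclose this probability and do not change. They differ by at most $a^r/r!\le(ea/r)^r$. If $a\le r/(2e)$, the change is thus at most $2^{-r}$.

Otherwise, choose a subfamily whose probabilities sum to a value in $(r/(2e)-1,\ r/(2e)]$. Applying the first case to it shows that both probabilities are at most $e^{1-r/(2e)}+2^{-r}\le4e^{-r/6}$. This proves the claim.

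Finally,

$$\Pr[\min u<\min v]=\sum_{j=1}^{\ell}\Big(\Pr[\min u\ge j,\ \min v>j]-\Pr[\min u>j,\ \min v>j]\Big),$$

and the claim applies to each of the $2\ell$ probabilities on the right. ∎

**Lemma 3.** *Given the coefficients of a $(b,r)$-hash $h$, we can construct in polynomial time a Boolean circuit of fan-in two and depth $O(\log(br))$ that computes $h$.*

*Proof.* Beame, Cook and Hoover [2] showed that the product of $N$ integers of $N$ bits is computed by polynomial-time constructible circuits of depth $O(\log N)$.

To compute the $i$-th power of a field element, with $i<r$, view the element as an integer polynomial with coefficients 0 and 1. Evaluate it at $2^{br}$ and raise this integer to the power $i$. The coefficients of the $i$-th power of the polynomial are at most $b^i<2^{br}$, so their parities are bits of the result.

Reducing modulo the field polynomial, multiplying by the fixed coefficients of $h$, and summing are all $\mathbb F_2$-linear. These steps need only logarithmic depth. ∎

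*Proof of Theorem 1.* We first show that Transformation 2 satisfies (2). Fix a query, where we may assume $0<P(\alpha\mid E)<1$. Suppose for the moment that the $h(\omega)$ are fully independent.

For an exponential variable $\xi$ of rate 1, let $\nu=\lfloor\eta^{-1}\ln\xi\rfloor$. Then $\Pr[\nu\le j]=1-\exp(-e^{(j+1)\eta})$ and

$$\Pr[|\nu|>J]\le2e^{-J\eta}\le\delta2^{-n-3}.$$

The total variation distance between $\nu$ and $Q(h(\omega))$ is thus at most $\delta2^{-n-3}+2J2^{-b}\le\delta2^{-n-2}$. We can therefore couple the two transformations so that, with probability at least $1-\delta/4$, we have $Q(h(\omega))=\lfloor\eta^{-1}\ln\xi_\omega\rfloor$ for every $\omega$. In that case,

$$\sigma(\omega)-(m+1)\eta\le\eta S(\omega)\le\sigma(\omega)\qquad\text{for all }\omega.$$

Let $\Delta'$ be the minimum of $\eta S$ over $[E\wedge\neg\alpha]$ minus its minimum over $[E\wedge\alpha]$. It differs by at most $(m+1)\eta$ from the quantity $\Delta$ in Proposition 1. Given $S$, the query is accepted with probability $\min(1,(\Delta')^+/L)$. This is within $(m+1)/K\le\delta/4$ of $\min(1,\Delta^+/L)$. With independent values, the error in (2) is hence at most $\delta/2$.

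Now fix $U$ and number the ranks from 1 to $\ell$. Let $u$ be the rank on $[E\wedge\alpha]$ and $v$ the rank on $[E\wedge\neg\alpha]$, each being $\infty$ elsewhere. By Lemma 2, using the hash adds an error of at most $8\ell e^{-r/6}\le\delta/2$. This proves (2).

Next we bound the size. The value $Q(y)+J$ is a sum of $2J$ comparisons of $y$ with constants. Comparison and iterated addition have circuits of logarithmic depth. Together with Lemma 3, this gives a circuit for each condition $\kappa(\omega)\le k_j$, whose inputs are the atoms and the truth values of $F_1,\dots,F_m$. Its depth is logarithmic in the input size and the parameters of the transformation. Unfolding it and substituting the $F_i$ gives a formula $B_j$. The whole construction takes time polynomial in the input size, $W$, $1/\delta$ and $1/L$.

To remove the dependence on $1/L$ and to cover $L=0$, run the transformation with parameters $L+\delta$ and $\delta/2$. By Lemma 1, the total error is at most $\delta/8+\delta/2$. ∎

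### 3.2 THE ROLE OF THE WEIGHTS

Theorem 1 is polynomial in the total weight, rather than in its number of digits. This cannot be avoided.

**Proposition 2.** *Let $1/2<t<1$ and $w\ge\ln\frac t{1-t}$, and let $\mathcal M=\{(x_i,2^{n-i}w):1\le i\le n\}$. There is a distribution on positive queries under which every encoding with error at most $1/2-\gamma$, where $\gamma>0$, has at least $e^{\gamma^2n/2}-1$ formulas.*

*Proof.* Choose $i$ and values for $x_1,\dots,x_{i-1}$ uniformly. Extend them, independently and uniformly, to a world $\omega$ satisfying $x_i$ and a world $\omega'$ satisfying $\neg x_i$. Since $c(\omega')-c(\omega)\ge w$, the query with $[E]=\{\omega,\omega'\}$ and $\alpha=x_i$ is positive.

Consider a ranking with $\ell$ classes. Given $i$ and the common prefix, let $d$ be the total variation distance between the distributions of the ranks of $\omega$ and $\omega'$. The query is accepted with conditional probability at most $1/2+d$.

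For a uniform world with this prefix, Pinsker's inequality shows that the mutual information between its rank and $x_i$ is at least $d^2/2$. By the chain rule, $n\,\mathbb E\,d^2/2\le\ln\ell$. The error is thus at least $1/2-\sqrt{2(\ln\ell)/n}$. A theory inducing $\ell$ classes has at least $\ell-1$ formulas. ∎

## 4 OPTIMALITY OF THE ENCODING

Define

$$\varepsilon(s,t)=\begin{cases}\ln\dfrac t{1-s}\Big/\ln\dfrac{st}{(1-s)(1-t)}&\text{if }s+t>1,\\[2mm] 1-t&\text{if }s+t\le1.\end{cases}$$

**Theorem 2.** *For all $0<s<t<1$ there is a constant $\beta$ such that the following holds for every ground MLN $\mathcal M$ with $n$ atoms and collision entropy $H>0$.*

*(i) There are distributions $\mathcal D^-$ on negative queries and $\mathcal D^+$ on positive queries, all of size polynomial in $n$, with the following property. For every $L\in[0,\infty)$, any deterministic or random encoding whose acceptance probability under $\mathcal D^-$ is at most $f_L(s)-\beta/H$ has acceptance probability at most $f_L(t)+\beta/H$ under $\mathcal D^+$.*

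*(ii) We have*

$$\varepsilon(s,t)-\beta/H\ \le\ \textit{err}_{s,t}(\mathcal M)\ \le\ \varepsilon(s,t).$$

Part (i) says that, as $H$ grows, Transformation 1 traces the optimal trade-off between the two kinds of error. The lower bounds concern arbitrary rankings of $\Omega$, so they also apply to theories with auxiliary atoms.

We prepare the proof with three lemmas. A *mixture* is a function $f=\int f_\Lambda\,\mu(d\Lambda)$, where $\mu$ is a probability measure on $[0,\infty]$. With $\theta_\Lambda=1-e^{-\Lambda}$, we have for $p<1$

$$f'_\Lambda(p)=\frac{d_\Lambda}{1-\theta_\Lambda p}\le\frac1{1-p}, \tag{3}$$

where $d_\Lambda=\theta_\Lambda/\Lambda$, $d_0=1$ and $d_\infty=0$. The first lemma shows that mixing never improves the trade-off.

**Lemma 4.** *Let $f$ be a mixture, $0\le L<\infty$ and $0<s<t<1$. If $f(s)\le f_L(s)$, then $f(t)\le f_L(t)$.*

*Proof.* Let $g=f-f_L$ and $y=p/(1-\theta_Lp)$, which is increasing in $p$. By (3),

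$$(1-\theta_Lp)\,g'(p)=\int\frac{d_\Lambda}{1-(\theta_\Lambda-\theta_L)y}\,\mu(d\Lambda)-d_L .$$

The denominators are positive, so the right-hand side is convex in $y$. Hence $\{p\in(0,1):g'(p)\le0\}$ is an interval.

Suppose that $g(s)\le0<g(t)$. We have $g(0)=0$. We also have $\limsup_{p\uparrow1}g(p)\le0$, because $f\le1$ and $f_L(p)\to1$. By the mean value theorem, $g'$ is non-positive somewhere in $(0,s)$, positive somewhere in $(s,t)$, and negative somewhere in $(t,1)$. This is a contradiction. ∎

Our hard queries use random sets of worlds whose density is itself random. Fix a probability vector $q=(q_1,\dots,q_k)$ with positive entries. A *random labelling* is obtained as follows.

- Draw $\tau$ uniformly from $I=[H/3,2H/3]$ and set $\rho=e^{-\tau}$.
- Independently for each world, assign label $i$ with probability $q_i(1-e^{-\rho})$, and no label with probability $e^{-\rho}$.

Let $G_i$ be the set of worlds in $\Omega$ with label $i$. For a ranking with classes $\Omega_1\prec\dots\prec\Omega_\ell$, define its *cut set* as

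$$C=\{\ln(|\Omega_1|+\dots+|\Omega_j|):1\le j\le\ell\}.$$

In the next two lemmas, $H$ is large, and the implicit constants depend only on $k$ and a positive lower bound on the $q_i$. The lemmas hold for any positive distribution $P$ on a finite set $\Omega$.

**Lemma 5.** *(i) With probability $1-O(e^{-H/9})$, all $G_i$ are non-empty and*

$$P(G_i\mid G_1\cup\dots\cup G_k)=q_i+O(e^{-H/9}).$$

*This remains true if, given $\tau$, the labels are only pairwise independent and each label probability is changed by a factor $1+O(e^{-H/9})$.*

*(ii) Fix a ranking with cut set $C$. The labelling can be coupled with independent exponential variables $X_1,\dots,X_k$ of rates $q_1,\dots,q_k$, independent of $\tau$, such that with probability $1-O(e^{-H/3})$, for all $i\ne j$,*

$$G_i\prec G_j\quad\text{iff}\quad[\tau+\ln X_i,\ \tau+\ln X_j)\cap C\ne\emptyset.$$

*Proof.* (i) Given $\tau$, let $a_i$ be the probability of label $i$. Then $P(G_i)$ has mean $a_i$ and variance at most $a_ie^{-H}$. Moreover $a_i\ge q_i\rho/3\ge q_ie^{-2H/3}/3$. By Chebyshev's inequality,

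$$\Pr\big[\,|P(G_i)/a_i-1|>e^{-H/9}\,\big]\le e^{-7H/9}/a_i=O(e^{-H/9}).$$

A union bound over $i$ and normalization give the claim.

(ii) List the worlds from most to least plausible, and assign the interval $(u-1,u]$ to the $u$-th world. Given $\tau$, run $k$ independent Poisson processes on $(0,\infty)$ with rates $\rho q_i$. Label each world by the process that has the earliest point in its interval, if there is one. This produces the required distribution of labels.

Let $T_i$ be the first point of process $i$, and let $X_i=\rho T_i$. These variables have the stated distribution, whatever the value of $\tau$. Since $|\Omega|\ge e^H$, Markov's inequality gives $\Pr[T_i>|\Omega|]\le e^{-H/3}/q_i$. The probability that another process has a point in $(T_i-1,T_i)$ is at most $e^{-H/3}$.

Outside these events, the world whose interval contains $T_i$ is the first element of $G_i$. Then $G_i\prec G_j$ iff some cumulative class size lies in $[T_i,T_j)$. Taking logarithms proves the claim. ∎

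The next lemma is the central step.

**Lemma 6.** *For every ranking of $\Omega$ there is a mixture $f$, not depending on $p$, such that the random labelling with $q=(p,1-p)$ satisfies*

$$\Pr[G_1\prec G_2]=f(p)+O(1/H).$$

*Proof.* The points of $C$ in the interior of $I$ divide $I$ into consecutive intervals, of lengths $L_1,\dots,L_u$. These lengths sum to $T=H/3$. We take

$$f=\sum_{j=1}^u\frac{L_j}T\,f_{L_j}.$$

Use the coupling of Lemma 5(ii), and condition on $x=\ln X_1$ and $\Delta=\ln X_2-\ln X_1$. Let

$$Z=\{z:[z,z+\Delta)\cap C\ne\emptyset\}.$$

Writing $|\cdot|$ for Lebesgue measure, the probability that $\tau+x\in Z$ is $|Z\cap(I+x)|/T$. This is within $|x|/T$ of $|Z\cap I|/T$.

For $j<u$, the $j$-th interval ends at a point of $C$ and has no such point in its interior. Hence $Z$ occupies a part of it of length exactly $\min(L_j,\Delta^+)$. In the last interval, $Z$ occupies a length between 0 and $\min(L_u,\Delta^+)$. Therefore

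$$\Big|\Pr[\tau+x\in Z\mid x,\Delta]-\frac1T\sum_j\min(L_j,\Delta^+)\Big|\le\frac{|x|+\Delta^+}T .$$

Now take expectations. By Lemma 1, the subtracted term becomes $f(p)$. The right-hand side becomes $O(1/H)$, since $\mathbb E|\ln X_1|$ and $\mathbb E\,\Delta^+$ are bounded when $p$ is bounded away from 0 and 1. Failure of the coupling contributes only $O(e^{-H/3})$. ∎

*Proof of Theorem 2.* By increasing $\beta$, we may assume for the lower bounds that $H$ is large in terms of $s$ and $t$.

Let $p$ be $s-1/H$ or $t+1/H$, and consider the random labelling with $q=(p,1-p)$. We first give it a short description. Take $b=2\cdot3^i$ with $3n\le b\le9n$. Given $\tau$, round the two label probabilities down to multiples of $2^{-b}$, and determine the labels by comparing a $(b,12n)$-hash with two thresholds. Let $E$ express that a world has a label, and let $\alpha$ express that it has label 1. By Lemma 3, both formulas have size polynomial in $n$.

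Fix a ranking. Rounding changes $\Pr[G_1\prec G_2]$ by at most $2^{n+1-b}$. Hashing changes it by at most $8\cdot2^ne^{-2n}$, by Lemma 2 with $u$ the rank on $G_1$ and $v$ the rank on $G_2$, each being $\infty$ elsewhere. Both changes are $O(2^{-n})$, hence $O(e^{-H})$. So Lemma 6 remains valid.

Since $\rho\ge2^{-n}$, rounding changes the label probabilities by a factor $1+O(2^{-2n})$, and Lemma 5(i) also applies. With probability $1-O(e^{-H/9})$, the pair $(E,\alpha)$ is therefore a negative query when $p=s-1/H$, and a positive query when $p=t+1/H$. Conditioning on these events defines $\mathcal D^-$ and $\mathcal D^+$. Neither distribution depends on the ranking.

Let $a^-$ and $a^+$ be the acceptance probabilities of an encoding under these distributions. By Lemma 6 and (3), there is a mixture $f$ with

$$|a^--f(s)|\le\beta/H,\qquad|a^+-f(t)|\le\beta/H, \tag{4}$$

where $\beta$ depends only on $s$ and $t$. An average of mixtures is a mixture, so (4) also holds for random encodings. Part (i) follows from (4) and Lemma 4.

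For part (ii), first suppose that $s+t>1$, and let

$$L=\ln\frac{st}{(1-s)(1-t)}>0 .$$

Then $1-\theta_Ls=(1-s)/t$ and $1-\theta_Lt=(1-t)/s$. Hence

$$f_L(s)=1-f_L(t)=\varepsilon(s,t).$$

Since $f_L$ is increasing, Proposition 1 gives the upper bound. By Lemma 4, every mixture satisfies $\max(f(s),1-f(t))\ge\varepsilon(s,t)$. By (4), every random encoding therefore errs on some query with probability at least $\varepsilon(s,t)-\beta/H$.

If $s+t\le1$, Transformation 1 with $L=0$ has error at most $\max(s,1-t)=1-t$. The lower bound follows from (4), since every mixture satisfies $f(t)\le t$. ∎

Applying Theorem 1 with a rational approximation of this $L$ gives the following.

**Corollary 1.** *Fix rationals $0<s<t<1$. Given a ground MLN with rational weights, a random encoding that errs on each query with probability at most $\varepsilon(s,t)+\delta$ can be built in time polynomial in the size of the MLN, $W$ and $1/\delta$. This error is within $\delta+\beta/H$ of the best possible for encodings of unrestricted size.*

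## 5 ENCODINGS THAT COMMUTE WITH CONDITIONING

The functions $f_L$ also arise without any reference to errors. A *rule* $\mathcal R$ assigns a random ranking $\mathcal R(P)$ to each positive probability distribution $P$ on a finite set. We consider two requirements.

- **Conditioning.** For each non-empty set $A$ of worlds, the restriction of $\mathcal R(P)$ to $A$ has the same distribution as $\mathcal R(P(\cdot\mid A))$.
- **Merging.** For each surjection $g$ from the worlds onto another set, the ranking that $\mathcal R(P)$ induces on the sets $g^{-1}(y)$ has the same distribution as $\mathcal R(P\circ g^{-1})$.

The first is a distributional version of the tracking requirement of Lin and Kelly [20]. The second says that conclusions do not depend on how the worlds are named or how finely they are described.

A random closed set $C\subseteq\mathbb R$ is *stationary* if $C+z$ has the same distribution for all $z$. It defines a rule $\mathcal R_C$. Independently of $C$, draw scores $\sigma(\omega)=\ln(\xi_\omega/P(\omega))$, with $\xi_\omega$ as in Transformation 1, and let

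$$\omega\prec\omega'\quad\text{iff}\quad[\sigma(\omega),\sigma(\omega'))\cap C\ne\emptyset.$$

Transformation 1 corresponds to a uniformly shifted copy of $L\mathbb Z$, or to $C=\mathbb R$ when $L=0$.

**Theorem 3.** *A rule satisfies Conditioning and Merging iff it is $\mathcal R_C$ for some stationary random closed set $C$. For each such rule there is a mixture $f$ such that every query of conditional probability $p$ is accepted with probability $f(p)$. Every mixture arises in this way.*

No continuity in $P$ is assumed, as it follows from the two requirements.

**Lemma 7.** *Let $\mathcal R$ satisfy Conditioning and Merging. Let $q,q'$ be positive distributions on $k$ points with $|q_i'/q_i-1|<\gamma<1$ for all $i$. Then $\mathcal R(q)$ and $\mathcal R(q')$ have total variation distance at most $4k\gamma$.*

*Proof.* Let $f(p)$ be the probability that the first point is strictly more plausible in $\mathcal R(p,1-p)$. Consider a space with $\lfloor1/p\rfloor$ points of mass $p$, and one further point if any mass remains. By Merging, each of the former points is the unique most plausible point with probability $f(p)$. Hence $f(p)\le1/\lfloor1/p\rfloor\le2p$.

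Now give mass $(1-\gamma)q_i$ to a point $(i,0)$ and mass $q'_i-(1-\gamma)q_i$ to a point $(i,1)$. Apply $\mathcal R$ to this space. The points $(i,0)$ are ranked as in $\mathcal R(q)$, and the pairs $\{(i,0),(i,1)\}$ are ranked as in $\mathcal R(q')$. These rankings agree unless $(i,1)\prec(i,0)$ for some $i$. The relative mass of $(i,1)$ in its pair is below $2\gamma$, so each such event has probability at most $4\gamma$. ∎

We use the Fell topology on the closed subsets of $\mathbb R$, including the empty set. It is generated by the conditions of meeting a given open set and of missing a given compact set. It is compact and metrizable [22].

*Proof of Theorem 3.* Consider first a rule $\mathcal R_C$. Conditioning shifts all scores by the same constant, which has no effect by stationarity. The minimum score in a set $A$ is distributed as $\ln(\xi/P(A))$, independently for disjoint sets, and sets are ranked according to their minimum scores. This gives Merging.

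Conversely, let $\mathcal R$ satisfy both requirements. Apply it to the uniform distribution on $N$ points, for which $H=\ln N$. Let $C_N$ be the cut set of the resulting ranking, and let $\tau_N$ be independent and uniform on $[H/3,2H/3]$. By compactness, $C_N-\tau_N$ converges in distribution along a subsequence, to a random closed set $C$. Translating $C_N-\tau_N$ by $z$ changes its distribution by at most $3|z|/H$ in total variation. Since translation is continuous, $C$ is stationary.

Fix a positive distribution $q$ on $k$ points. Draw a random labelling of the $N$ points, using $\tau_N$ and independently of the ranking. We compute the limiting distribution of the ranking of $G_1,\dots,G_k$ in two ways.

Given a labelling with all $G_i$ non-empty, Conditioning and Merging show that this ranking is distributed as $\mathcal R(\hat q)$, where $\hat q_i=P(G_i\mid G_1\cup\dots\cup G_k)$. By Lemmas 5(i) and 7, it converges in distribution to $\mathcal R(q)$.

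By Lemma 5(ii), with probability tending to 1, we also have $G_i\prec G_j$ iff $[\ln X_i,\ln X_j)$ meets $C_N-\tau_N$. Here the $X_i$ are independent of $C_N-\tau_N$. For $x\neq y$, the indicator that $[x,y)$ meets a closed set $F$ is continuous at $(F,x,y)$ unless $F$ meets $[x,y]$ and misses $(x,y)$. In that case, $x$ or $y$ is an endpoint of a component of $\mathbb R\setminus F$. There are only countably many such endpoints, and the $X_i$ have densities. The continuous mapping theorem thus shows that the ranking converges to $\mathcal R_C(q)$ along the subsequence. The subsequence does not depend on $q$, so $\mathcal R=\mathcal R_C$.

It remains to determine the acceptance probabilities. For $d>0$, let $\varphi(d)$ be the probability that $C$ meets $[0,d)$. By stationarity, for $a>0$,

$$\varphi(d+a)-\varphi(d)=\Pr[C\text{ meets }[0,a)\text{ and misses }[-d,0)].$$

This is non-increasing in $d$. Hence $\varphi$ is non-decreasing and concave, with values in $[0,1]$.

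Let $\mu$ have mass $\varphi(0+)$ at 0 and mass $1-\varphi(\infty)$ at $\infty$, and let it equal $-\Lambda\,d\varphi'(\Lambda)$ on $(0,\infty)$, where $\varphi'$ is the right derivative. Since $\varphi'(\infty)=0$, Fubini's theorem shows that $\mu$ is a probability measure and

$$\varphi(d)=\int\min(1,d/\Lambda)\,\mu(d\Lambda).$$

A query of conditional probability $p\in(0,1)$ is accepted with probability $\mathbb E[\varphi(\Delta)\mathbf 1_{\Delta>0}]$, with $\Delta$ as in Lemma 1. By that lemma, this equals $\int f_\Lambda(p)\,\mu(d\Lambda)$. The cases $p=0$ and $p=1$ are immediate.

Finally, any $\mu$ is obtained by drawing $\Lambda$ from $\mu$ and taking a uniformly shifted copy of $\Lambda\mathbb Z$, with $C=\mathbb R$ for $\Lambda=0$ and $C=\emptyset$ for $\Lambda=\infty$. ∎

Every mixture satisfies $f(p)\le p$. A deterministic rule satisfying both requirements can therefore accept only conclusions of probability 1.

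## 6 ILLUSTRATIVE EXAMPLES

We first return to the threshold $s=1/2$ from [15]. Here Theorem 2 uses $L=\ln\frac t{1-t}$ and gives the following values.

| $t$ | $0.9$ | $0.99$ | $0.999$ | $1-10^{-6}$ |
|---|---|---|---|---|
| $L$ | 2.20 | 4.60 | 6.91 | 13.82 |
| $\varepsilon(1/2,t)$ | 0.268 | 0.149 | 0.100 | 0.050 |

As $t$ decreases to $1/2$, the error tends to $1/2$. Without a gap between the thresholds, an encoding of a high-entropy MLN thus does essentially no better than a coin flip in the worst case.

The second example is a fair lottery with 1000 tickets. With $L=\ln999$, Transformation 1 concludes that a given ticket loses with probability about $0.9$. It concludes that the winner is among the first 500 tickets with probability about $0.1$. Each resulting theory is consistent: it keeps a random shortlist of possible winners, of expected size about 100.

The third example shows that simple queries can be almost as hard as those of Theorem 2. Take $n\ge2$ fair coins $x_1,\dots,x_n$, with $s=1/2$ and $t=1-2^{-n}$. Consider the $n$ negative queries $(x_1\wedge\dots\wedge x_{i-1},\neg x_i)$ and the positive query $(\top,\neg x_1\vee\dots\vee\neg x_n)$. As in Example 1, every encoding errs on one of them. This forces an error of $1/(n+1)$, whereas $\varepsilon(s,t)\le1/n$.

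The slow decay of the error is caused by using a single ranking. If we accept only what seven independent theories with $L=0$ all accept, the acceptance probability is $p^7$. For $s=1/2$ and $t=0.999$, the error drops from $0.100$ to below $0.008$. The resulting inference relation is still preferential [14], but need not satisfy rational monotonicity.

## 7 RELATED WORK

The closest work is [15], which encodes MAP inference exactly and obtains compact theories by restricting the evidence. The same authors later approximated MAP inference by heuristically learning from default rules [16], and used certainty weights to approximate the probabilities of individual worlds [17]. We instead approximate conditional probability thresholds by ordinary possibilistic inference, with matching bounds and unrestricted evidence.

The conflict between high probability and deductive closure goes back to Kyburg's lottery [18]. The role of big-stepped distributions in avoiding it is studied in [3, 4]. Lin and Kelly [20] proved, under mild conditions on a deterministic acceptance rule, that AGM revision cannot track conditioning, and they obtain tracking with a weaker form of revision. Leitgeb [19] retains AGM revision by letting the threshold change with the evidence. Goodman and Salow [10] and Mierzewski [21] study non-AGM revision induced by probabilistic acceptance rules. We keep both AGM revision and the thresholds, and determine the error that this entails.

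Several ingredients of our constructions are known. For $L=0$, Transformation 1 is the Gumbel representation of Luce's choice model [25], which also underlies sampling by perturbed MAP inference [12]. The identity $f_0(p)=p$ has a counterpart in van Fraassen's models for probabilities of conditionals [24]. Shifted grids are a standard rounding device [13], and hashing is an established way to reduce weighted counting to optimization [6]. The proof of Proposition 2 adapts the multi-scale idea used for ordering problems in [11].

Theorem 3 is related to Gnedin's representation of exchangeable ordered partitions by random closed sets [8]. Gnedin and Pitman [9] show that scale-invariant sets, i.e. exponentials of stationary sets, correspond to consistency under deleting the last element. The passage from cumulative class sizes to a limiting closed set appears in their work, as does the description of a stationary set's gap lengths. Our requirements are different and concern arbitrary probability distributions. To our knowledge, the acceptance law (1), its emergence from every ranking in Lemma 6, and the resulting optimal error are new.

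## 8 CONCLUSIONS

We have determined how well possibilistic logic can capture the accepted beliefs of a ground MLN. The worst-case error is at most $\varepsilon(s,t)$, and it tends to this value as the collision entropy grows. When the total weight is polynomially bounded, theories of polynomial size come arbitrarily close to this bound. Mixtures of the same acceptance functions are forced by invariance under conditioning and merging.

Our guarantees hold for each query, and hence on average over any fixed distribution of queries. By Example 1, they cannot in general hold for all queries at once. The lower bound allows evidence formulas of polynomial size, and a particular MLN may admit a smaller error on a narrower class of evidence. Finally, our compact theories contain hash functions and are not meant to be read by people. It remains open which MLNs admit the same error with a small number of short clauses.

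## References

[1] C. Alchourrón, P. Gärdenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 1985.

[2] P. Beame, S. Cook and H. J. Hoover. Log depth circuits for division and related problems. *SIAM Journal on Computing*, 15, 1986.

[3] S. Benferhat, D. Dubois and H. Prade. Possibilistic and standard probabilistic semantics of conditional knowledge bases. *Journal of Logic and Computation*, 9, 1999.

[4] D. Dubois, H. Fargier and H. Prade. Ordinal and probabilistic representations of acceptance. *Journal of Artificial Intelligence Research*, 22, 2004.

[5] D. Dubois, J. Lang and H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, volume 3, 1994.

[6] S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. In *ICML*, 2013.

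[7] G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veličković. Efficient approximation of product distributions. *Random Structures and Algorithms*, 13, 1998.

[8] A. Gnedin. The representation of composition structures. *Annals of Probability*, 25, 1997.

[9] A. Gnedin and J. Pitman. Self-similar and Markov composition structures. arXiv:math/0505687, 2005.

[10] J. Goodman and B. Salow. Belief revision from probability. arXiv:2307.05632, 2023.

[11] V. Guruswami, R. Manokaran and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

[12] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[13] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

[14] S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44, 1990.

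[15] O. Kuželka, J. Davis and S. Schockaert. Encoding Markov logic networks in possibilistic logic. In *UAI*, 2015. arXiv:1506.01432.

[16] O. Kuželka, J. Davis and S. Schockaert. Learning possibilistic logic theories from default rules. In *IJCAI*, 2016. arXiv:1604.05273.

[17] O. Kuželka, J. Davis and S. Schockaert. Induction of interpretable possibilistic logic theories from relational data. In *IJCAI*, 2017. arXiv:1705.07095.

[18] H. Kyburg. *Probability and the Logic of Rational Belief*. Wesleyan University Press, 1961.

[19] H. Leitgeb. *The Stability of Belief*. Oxford University Press, 2017.

[20] H. Lin and K. Kelly. Propositional reasoning that tracks probabilistic reasoning. *Journal of Philosophical Logic*, 41, 2012.

[21] K. Mierzewski. Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495, 2025.

[22] I. Molchanov. *Theory of Random Sets*. Springer, 2005.

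[23] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62, 2006.

[24] B. van Fraassen. Probabilities of conditionals. In *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, volume 1, 1976.

[25] J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.
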